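# Counting the Linear Functions of Permutation-Invariant Networks: An Exact Formula and the Growth Rate at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Takai, Sannai and Cordonnier measure the complexity of a ReLU network by the number of its linear pieces up to Euclidean transformations. For permutation-invariant networks with $n$ inputs and one hidden layer of $m$ channels, they bound this number by $O(n^{\alpha})$, where $\alpha=m^m/(m-1)^{m-1}$. We show that its maximum is exactly
$$\binom{n+m}{m}+\binom m2\binom{n+m-2}{m}.$$
For deep set models with $m_1,\dots,m_L\ge3$ channels, we show that the maximum is $\Theta(n^{R-1})$, where $R=\prod_l(m_l+1)$. Its logarithm is $(1+O(1/\ln\min_l m_l))\ln\binom{n+R-1}{n}$, uniformly in the input size, the depth and the widths. The polynomial-versus-exponential separation between invariant and fully connected models therefore holds at every depth. For sets of vectors and arbitrary widths, we identify the degree of growth on a ball with the maximal number of activation patterns of a single element, minus one.

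## 1 Introduction

A ReLU network computes a piecewise linear function, and its number of linear regions is a standard measure of expressive power (Pascanu et al., 2013; Montúfar et al., 2014; Serra et al., 2018). This number has also been studied under weight sharing, for convolutional networks (Xiong et al., 2020) and graph networks (Chen et al., 2023; Pham and Garg, 2024).

When a network has symmetries, many of its regions are copies of one another. Takai, Sannai and Cordonnier (2021), cited below as TSC, therefore count linear pieces up to Euclidean transformations. Their main result is that this measure, $c^\sim$, separates two shallow models with $n$ inputs and $mn$ hidden units. It is exponential in $n$ for the fully connected model. For the invariant model of Zaheer et al. (2017), their Theorem 3 gives
$$c^\sim\le\prod_{k=1}^n\frac{\alpha+k}{k}=\Theta(n^\alpha),\qquad \alpha=\frac{m^m}{(m-1)^{m-1}}.\tag{1.1}$$
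They give no matching lower bound, and no upper bound for deeper invariant models. We know of no later improvement. The works on weight sharing cited above count regions without identifying symmetric copies.

Our first contribution replaces (1.1) by the exact value for all $m$ and $n$ (Theorem 1). The true degree is $m$, whereas $\alpha\sim em$. Our second gives upper and lower bounds of the same order in $n$ at every depth, together with an estimate that is uniform in all size parameters (Theorem 2). Our third determines the degree of growth, on a ball, for arbitrary architectures acting on sets of vectors (Theorem 3).

TSC count orbits of chambers with a theorem of Kamiya et al. (2012). We instead count the chambers fixed by each permutation, and find that in the shallow case the answer depends only on its number of cycles. Postnikov and Stanley (2000) used the same phenomenon for the semiorder arrangement. Our deep construction combines the folding method of Montúfar et al. (2014) with a zigzag function of the kind introduced by Serra et al. (2018). The additional work in the lower bounds is to prove that no Euclidean transformation identifies two different orbits.

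## 2 Preliminaries and background

### 2.1 Deep set models and their complexity

The group $S_n$ acts on inputs $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ by permuting the elements $x_j$. By the description of equivariant affine maps in Zaheer et al. (2017, Lemma 3), a *deep set model* with channel numbers $\underline m=(m_1,\dots,m_L)$ has the form
$$h_j^{(0)}=x_j,\qquad h_j^{(l)}=\mathrm{ReLU}\big(W_lh_j^{(l-1)}+V_l\bar h^{(l-1)}+b_l\big)\in\mathbb R^{m_l},\qquad F(X)=U\sum_{j=1}^nh_j^{(L)}+b.$$
A bar denotes the mean over $j$. Layer $l$ has $nm_l$ units. The setting of TSC is $d=1$, and their shallow model is the case $L=1$. The output dimension plays no role: our upper bounds hold for any output dimension, and our constructions use one output coordinate.

Throughout, $K$ is a compact, convex, $S_n$-stable set with nonempty interior $K^\circ$. TSC ask for connectedness in place of convexity. Their counts need a hypothesis of this kind too, since a chamber can meet a nonconvex set in arbitrarily many components.

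A *linear region* of $F$ is a maximal connected open subset of $K^\circ$ on which $F$ is affine. We write $c^\#(F)$ for the number of linear regions.

**Definition 1** (TSC). Linear regions $D,D'$ are *equivalent* if some Euclidean isometry $\phi$ satisfies $\phi(D)=D'$ and $F\circ\phi=F$ on $D$. The number of equivalence classes is $c^\sim(F)$.

We denote by $c^\sim_K(n,d;\underline m)$ and $c^\#_K(n,d;\underline m)$ the maxima of these numbers over all deep set models of the given size.

### 2.2 Activation patterns and their orbits

At a point where no preactivation vanishes, the *pattern* $\Sigma=(\sigma_1,\dots,\sigma_n)$ records which preactivations are positive. Here $\sigma_j$ is the part belonging to element $j$. The points of $(\mathbb R^d)^n$ with pattern $\Sigma$ form an open convex polyhedron $A_\Sigma$, the *activation region*. On it $F$ is affine, and its gradient $G_\Sigma$ is a polynomial in the weights with rational coefficients.

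An *element network* is an ordinary ReLU network on $\mathbb R^d$ with hidden widths $m_1,\dots,m_L$. We use four basic facts.

* **Persistence.** A pattern that occurs still occurs after a small change of the parameters.
* **Freezing.** At a given point $X$, regard $V_l\bar h^{(l-1)}(X)+b_l$ as a bias. Then $\sigma_1,\dots,\sigma_n$ are patterns of a single element network.
* **Density.** If the parameters are algebraically independent over $\mathbb Q$, the union of the activation regions is dense. Indeed, each preactivation is given piecewise by finitely many affine functions. Their constant terms are nonzero, being its own bias plus a polynomial in the other parameters.
* **The arrangement bound** (Zaslavsky, 1975). A family of at most $k$ affine functions on $\mathbb R^r$ has at most $\sum_{i=0}^r\binom ki$ strict sign vectors, and $k$ functions in general position attain this. For $k\ge r$, the sum is at most $(ek/r)^r$.

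The next two lemmas pass between patterns and linear regions.

**Lemma 1.** *For every deep set model $F$, there is a nonempty open set of parameters of the same architecture whose networks have at least $c^\#(F)$ patterns and at least $c^\sim(F)$ orbits of patterns.*

*Proof.* Label each point of $K^\circ$ by its set of positive preactivations, counting zero as inactive. The points with a given label form a convex set on which $F$ is affine. If this set has nonempty interior, send the label to the linear region containing that interior. This map is equivariant. It is onto, because finitely many convex sets with empty interior cannot cover an open set. Linear regions in one orbit are equivalent, so there are at least $c^\#(F)$ labels and at least $c^\sim(F)$ orbits of labels.

Choose one point with each label. Lower the biases of layer $L$, then those of layer $L-1$, and so on. Take each step so small that every nonzero preactivation at a chosen point keeps its sign. The step at layer $l$ makes the zero preactivations of that layer negative and leaves earlier layers unchanged. At the end every label is a pattern, and persistence finishes the proof. ∎

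**Lemma 2.** *Let $F$ be a real-valued deep set model or fully connected network whose activation regions have dense union.*

1. *Suppose $A_\Sigma$ meets $K^\circ$, and no other activation region meeting $K^\circ$ has gradient $G_\Sigma$. Then $A_\Sigma\cap K^\circ$ is a linear region.*
2. *Suppose all patterns have distinct gradients, and these gradients have $q$ distinct norms. Then some network of the same architecture has one linear region for each pattern of $F$, and has $c^\sim\ge q$.*

*Proof.* (1) The linear region $D$ containing $A_\Sigma\cap K^\circ$ meets no other activation region. By density, $D\subset\overline{A_\Sigma}$. Since $D$ is open and $A_\Sigma$ is open and convex, $D\subset A_\Sigma$.

(2) Averaging an orbit gives a point $X_0\in K^\circ$ fixed by $S_n$. The network $F(\rho(X-X_0))$ has the same architecture, and its gradients are $\rho G_\Sigma$. For large $\rho$ all its activation regions meet $K^\circ$, so (1) applies. The gradients on equivalent regions differ by an orthogonal map, and so have equal norms. ∎

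For $g\in S_n$, let $\nu(g)$ be its number of cycles. Let $N_g$ be the number of patterns occurring on the fixed subspace $\{X:gX=X\}$.

**Lemma 3.** *The number of orbits of patterns is $\frac1{n!}\sum_gN_g$. Moreover, for integers $q\ge0$,*
$$\frac1{n!}\sum_{g\in S_n}q^{\nu(g)}=\binom{n+q-1}{n}.\tag{2.1}$$

*Proof.* If $A_\Sigma$ contains a point fixed by $g$, then $g\Sigma=\Sigma$. Conversely, if $g\Sigma=\Sigma$, averaging a point of $A_\Sigma$ over $\langle g\rangle$ gives a fixed point in $A_\Sigma$ (compare Kamiya et al., 2012, Proposition 2.7). Burnside's lemma now gives the first claim. Applied to $\{1,\dots,q\}^n$, it gives (2.1). ∎

### 2.3 The number of patterns for the shallow invariant model

Let $d=L=1$ and $m_1=m$, and put $s=\frac1n\sum_jx_j$. If no entry $a_i$ of $W_1$ is zero, the preactivations are
$$a_i\,(x_j-t_i(s)),\qquad 1\le i\le m,\quad 1\le j\le n,$$
for affine functions $t_i:\mathbb R\to\mathbb R$. We call such a network *generic* if the following conditions hold.

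* **(G1)** The $t_i$ have distinct slopes, and the $\binom m2$ solutions of the equations $t_i(s)=t_{i'}(s)$, $i<i'$, are distinct. We call these solutions *crossings*.
* **(G2)** For all $i_1,\dots,i_n$, the function $\frac1n\sum_jt_{i_j}(s)-s$ is nonconstant and does not vanish at a crossing.

Generic networks are dense. First perturb the slopes so that they are distinct and no average in (G2) has slope $1$. Next perturb the intercepts to separate the crossings. Finally add a common small constant to all $t_i$, which moves the zeros in (G2) and fixes the crossings.

**Proposition 1.** *For a generic shallow network and every $g\in S_n$, we have $N_g=N(\nu(g))$, where*
$$N(\nu)=(m+1)^\nu+\binom m2\big((m+1)^\nu-2m^\nu+(m-1)^\nu\big).$$

The proof is given in Appendix B.

## 3 Measure of complexity of shallow invariant models

### 3.1 The exact value

**Theorem 1.** *For all $m,n\ge1$ and every $K$,*
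$$c_K^\sim(n,1;m)=\binom{n+m}{m}+\binom m2\binom{n+m-2}{m},\qquad c^\#_K(n,1;m)=N(n).$$

*Proof.* By Proposition 1, a generic network has $N(n)$ patterns. By Lemma 3, its number of orbits of patterns is
$$\binom{n+m}{n}+\binom m2\left[\binom{n+m}{n}-2\binom{n+m-1}{n}+\binom{n+m-2}{n}\right].$$
Pascal's rule reduces the bracket to $\binom{n+m-2}{m}$. The open set of Lemma 1 contains a generic network, so both upper bounds follow.

For the lower bounds, choose generic $t_i$ with negative slopes $\beta_i$, and set
$$F(X)=\sum_{i=1}^mu_i\sum_{j=1}^n\mathrm{ReLU}(x_j-t_i(s)).$$
Given a pattern, let $\chi_i\in\{0,1\}^n$ indicate the $j$ with $x_j>t_i(s)$, and let $k_i$ be their number. Then
$$G_\Sigma=\sum_iu_iv_i,\qquad v_i=\chi_i-\frac{\beta_ik_i}{n}\mathbf 1 .$$
The entries of $v_i$ sum to $(1-\beta_i)k_i$, so $v_i$ determines $k_i$ and then $\chi_i$. Distinct patterns therefore have distinct gradients, as functions of $u$.

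The coefficient of $u_i^2$ in $\|G_\Sigma\|^2$ is
$$\|v_i\|^2=k_i+(\beta_i^2-2\beta_i)k_i^2/n,$$
which is strictly increasing in $k_i$. Hence the polynomial $\|G_\Sigma\|^2$ determines $(k_1,\dots,k_m)$. This tuple determines the orbit of $\Sigma$, because $\chi_i$ indicates the $k_i$ largest coordinates of $X$.

Choose $u$ outside the zero sets of the finitely many nonzero differences of these polynomials. Then distinct patterns have distinct gradients, and distinct orbits have distinct gradient norms. Lemma 2(2) completes the proof. ∎

### 3.2 Comparison with the earlier estimates

For fixed $m$ and $n\to\infty$, Theorem 1 gives
$$c^\sim_K(n,1;m)\sim\frac{1+\binom m2}{m!}\,n^m.$$
For $m\ge2$, the bound (1.1) has degree $\alpha\ge2m$. For fixed $n$ and $m\to\infty$, the exact value is asymptotic to $(1+\binom n2)m^n/n!$, while (1.1) is asymptotic to $e^nm^n/n!$.

The formula for $c^\#$ also corrects Proposition 1 of TSC. As a polynomial in $m$, $N(n)$ has leading coefficient $1+\binom n2$. The lower bound $2^{5n/4}/(n\sqrt2)$ stated there for this coefficient therefore fails for large $n$. Their conclusion that $c^\#$ is exponential in $n$ remains true.

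## 4 Deeper models

### 4.1 Deep set models with scalar elements

Let $d=1$. Put
$$R_0=1,\qquad R_l=\prod_{p\le l}(m_p+1),\qquad\gamma_l=\min\{e^n,(em_l^2)^{R_{l-1}}\},\qquad\Gamma=\prod_{l=1}^L\gamma_l.$$
The first $l$ layers of an element network have at most $R_l$ patterns, since layer $p$ cuts each activation interval at no more than $m_p$ points. In a deep set model these cuts move with the means. The next proposition bounds the effect of this movement.

**Proposition 2.** *For every deep set model with $d=1$ and every $g\in S_n$, we have $N_g\le\Gamma R_L^{\nu(g)}$.*

The proof is given in Appendix C.

**Theorem 2.** *Let $\mu=\min_lm_l\ge3$, $R=\prod_{l=1}^L(m_l+1)$ and $B=\binom{n+R-1}{n}$. For all $n,L\ge1$ and every $K$,*
$$B\le c^\sim_K(n,1;\underline m)\le\Gamma B\le B^{\,1+4/\ln\mu},\qquad R^n\le c^\#_K(n,1;\underline m)\le\Gamma R^n.$$
*In particular, for fixed $\underline m$ we have $c^\sim_K=\Theta(n^{R-1})$ and $c^\#_K=\Theta(R^n)$.*

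*Proof.* **Upper bounds.** Lemmas 1 and 3 and Proposition 2 give the bounds $\Gamma B$ and $\Gamma R^n$. For fixed $\underline m$, the factor $\Gamma$ is bounded independently of $n$.

To compare $\Gamma$ with $B$, put $B_l=\binom{n+R_l-1}{n}$, so that $B_0=1$ and $B_L=B$. With $m=m_l$ and $r=R_{l-1}$,
$$\frac{B_l}{B_{l-1}}=\prod_{j=0}^{n-1}\Big(1+\frac{mr}{r+j}\Big).$$
Each factor with $j\le r\sqrt m$ is at least $1+m/(1+\sqrt m)>\sqrt m$. There are at least $\min\{n,r\sqrt m\}$ such factors. Since $\ln(em^2)\le2\sqrt m$, we get
$$\ln\gamma_l\le2\min\{n,r\sqrt m\}\le\frac4{\ln\mu}\ln\frac{B_l}{B_{l-1}}.$$
Summing over $l$ gives $\Gamma\le B^{4/\ln\mu}$.

**Lower bounds.** For $m\ge3$ and $w\in\mathbb R^m$, define
$$\psi_w(t)=5+\sum_{i=1}^mw_i\,\mathrm{ReLU}\big(\varepsilon_i(\Lambda t-i+\tfrac12)\big),\qquad\Lambda=m+\tfrac12,$$
where $\varepsilon_3=-1$ and all other $\varepsilon_i$ equal $1$. Let $w^*_1=-3$, and let $w_i^*=2(-1)^i$ for $i\ge2$. At the points $0,\frac{1}{2\Lambda},\frac{3}{2\Lambda},\dots,\frac{2m+1}{2\Lambda}=1$, the function $\psi_{w^*}$ takes the values $0,1,0,1,\dots$. It therefore maps each of the $m+1$ intervals between these points onto $(0,1)$. The use of one reversed unit to obtain $m+1$ pieces is due to Serra et al. (2018).

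The slopes $\lambda_0,\dots,\lambda_m$ of $\psi_w$ on these intervals are rational linear forms in $w$. They satisfy
$$\lambda_k-\lambda_{k-1}=\Lambda w_k,\qquad\lambda_0=-\Lambda w_3=\lambda_2-\lambda_3.$$
Hence $\lambda_1,\dots,\lambda_m$ form a basis of the linear forms. In this basis, $\lambda_0^2$ is the only one of the squares $\lambda_k^2$ that contains the monomial $\lambda_2\lambda_3$. Thus $\lambda_0^2,\dots,\lambda_m^2$ are linearly independent.

Consider the element network $\varphi=\psi_{w^{(L)}}\circ\dots\circ\psi_{w^{(1)}}$, where $w^{(l)}\in\mathbb R^{m_l}$. When each $w^{(l)}$ is the corresponding $w^*$, it has one activation interval for each $k\in\prod_l\{0,\dots,m_l\}$. The slope on that interval is
$$\tau_k=\prod_l\lambda_{k_l}(w^{(l)}).$$
Different layers involve disjoint sets of variables, so the $R$ polynomials $\tau_k^2$ are linearly independent.

Perturb the entries of the $w^{(l)}$ to algebraically independent values. All $R$ intervals persist, and there can be no others. The numbers $\tau_k^2$ are now linearly independent over $\mathbb Q$. All slopes $\lambda_k(w^{(l)})$ are nonzero, so the intervals cover $\mathbb R$ up to finitely many points.

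The deep set model $F(X)=\sum_j\varphi(x_j)$ has $R^n$ patterns, with pairwise distinct gradients $(\tau_{k(1)},\dots,\tau_{k(n)})$. If $n_k$ coordinates lie in interval $k$, the squared norm of the gradient is $\sum_kn_k\tau_k^2$. This number determines $(n_k)_k$, and there are $B$ such tuples. Lemma 2(2) gives both lower bounds. ∎

### 4.2 Comparison with fully connected and shallow models

**Corollary 1.** *Fix $L\ge1$ and $m_1,\dots,m_L\ge3$, and consider networks with $n$ inputs and hidden widths $nm_1,\dots,nm_L$. The maximum of $c^\sim$ is $\Theta(n^{R-1})$ for deep set models, and at least $R^n$ for fully connected models.*

*Proof.* The first claim is Theorem 2. For the second, use $\sum_ju_j\varphi(x_j)$ with the same $\varphi$. The $R^n$ squared gradient norms $\sum_ju_j^2\tau_{k(j)}^2$ are distinct polynomials in $u$, so they are distinct for a suitable $u$. Apply Lemma 2(2). ∎

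The benefit of depth now appears in the degree. With $L$ layers of $m\ge3$ channels, the degree in $n$ is $(m+1)^L-1$. With the same number of units in a single layer, it is $Lm$.

Theorem 5 of TSC states the lower bound $\Omega((m_1\cdots m_Le)^n/\sqrt n)$ for deep set models. By Theorem 2, that bound must be read with $n$ fixed. It cannot hold for fixed widths as $n\to\infty$.

### 4.3 Sets of vectors and arbitrary widths

Let $d$ and $m_1,\dots,m_L$ be any positive integers. In this subsection $R$ denotes the maximal number of patterns of an element network on $\mathbb R^d$, so $R\ge2$. For $d=1$ and widths at least $3$, this agrees with the earlier value.

**Proposition 3.** *If $K$ is the Euclidean unit ball of $(\mathbb R^d)^n$ and $n\ge R$, then $c_K^\sim(n,d;\underline m)\ge\binom{n-1}{R-1}$.*

The proof is given in Appendix D. It separates orbits by the geometry of their regions. It also uses the pooling weights $V_l$ to keep regions from merging when a whole layer is inactive for some element.

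**Theorem 3.** *Let $M=\sum_lm_l$. For every $K$,*
$$c^\sim_K(n,d;\underline m)\le\binom{2^M}{R}\binom{n+R-1}{n}.$$
*For the unit ball and fixed $d,\underline m$, we have $c^\sim_K(n,d;\underline m)=\Theta(n^{R-1})$. In particular, for one hidden layer the degree is $\binom m1+\dots+\binom md$.*

*Proof.* By freezing, the entries $\sigma_1,\dots,\sigma_n$ of any pattern lie in some $R$-element subset of $\{0,1\}^M$. The orbit of the pattern is determined by the multiset of its entries. Counting these multisets and applying Lemma 1 gives the upper bound. Proposition 3 gives the lower bound. For $L=1$, the arrangement bound gives $R=\sum_{i=0}^d\binom mi$. ∎

## 5 Conclusion

We computed the complexity of the shallow invariant model exactly, and showed that the complexity of a deep set model of any fixed depth and widths is polynomial in the size of the set. The degree is governed by the network that processes one element, and pooling between layers cannot raise it above $R-1$. We have not determined the leading constant for $L\ge2$. The general lower bound of Proposition 3 is proved only for the ball, whereas Theorems 1 and 2 hold for every convex $K$ as in Section 2.1.

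## A Illustrations and examples

For two channels, Theorem 1 reads
$$c^\sim_K(n,1;2)=n^2+n+1,\qquad c^\#_K(n,1;2)=2\cdot3^n-2^{n+1}+1.$$
At $n=2$ this gives $7$ classes and $11$ regions, as in the planar example in Appendix A of TSC. Here $\alpha=4$, and the comparison with (1.1) is as follows.

| $n$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Bound (1.1) | 15 | 35 | 1001 | 4598126 |
| Exact value | 7 | 13 | 111 | 10101 |

## B Proof of Proposition 1

Let $g$ have $\nu$ cycles, of lengths $np_1,\dots,np_\nu$. Identify its fixed subspace with $\mathbb R^\nu$, with one coordinate $y_j$ for each cycle. The mean becomes $\ell(y)=\sum_jp_jy_j$, where every $p_j$ is positive. We count the patterns on each slice $\{\ell=s\}$, and then let $s$ vary.

**One slice.** Let $T(s)=\{t_1(s),\dots,t_m(s)\}$ and $k=|T(s)|$. These values divide $\mathbb R^\nu$ into open boxes indexed by $a\in\{0,\dots,k\}^\nu$. The number $P(s)$ of patterns on the slice equals the number of boxes that meet it.

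Partition the boxes into maximal diagonal chains $a,a+\mathbf 1,a+2\cdot\mathbf 1,\dots$. A chain starts at an index with a zero coordinate, so there are $(k+1)^\nu-k^\nu$ chains. For consecutive boxes in a chain, the upper corner of the first is the lower corner of the second. Every point of $T(s)^\nu$ is such a common corner exactly once.

The form $\ell$ is unbounded below on the first box of a chain, and unbounded above on the last. Hence the images under $\ell$ of the boxes in a chain are disjoint open intervals. They cover $\mathbb R$ except for the values of $\ell$ at the common corners. A chain thus contains exactly one box meeting the slice, unless one of its common corners lies on the slice, in which case it contains none. Therefore
$$P(s)=(k+1)^\nu-k^\nu-E(s),\qquad E(s)=\#\{y\in T(s)^\nu:\ell(y)=s\}.$$

At a crossing, (G1) gives $k=m-1$ and (G2) gives $E(s)=0$. Elsewhere $k=m$. By (G2), each of the $m^\nu$ equations $\sum_jp_jt_{i_j}(s)=s$ has exactly one solution, and this solution is not a crossing. Hence $\sum_sE(s)=m^\nu$.

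**All slices.** The values of $s$ at which a given pattern occurs form an open interval, since they are the image under $\ell$ of an open convex set. Choose a finite set $Z\subset\mathbb R$ containing all finite endpoints of these intervals, all crossings, and all $s$ with $E(s)>0$. Outside $Z$ we have
$$P(s)=P_0:=(m+1)^\nu-m^\nu.$$
Each of the intervals contains exactly one more component of $\mathbb R\setminus Z$ than it contains points of $Z$. Summing over the patterns gives
$$N_g=(|Z|+1)P_0-\sum_{s\in Z}P(s)=P_0+\sum_{s\in Z}\big(P_0-P(s)\big).$$
Each of the $\binom m2$ crossings contributes $(m+1)^\nu-2m^\nu+(m-1)^\nu$ to the last sum. The other points contribute $m^\nu$ in total. Thus $N_g=N(\nu)$. ∎

## C Proof of Proposition 2

Use coordinates $y\in\mathbb R^\nu$ and weights $p_j$ on the fixed subspace of $g$, as in Appendix B. Fix a pattern of the first $l-1$ layers that occurs there, and let $Q\subset\mathbb R^\nu$ be the open set on which it occurs. Write $m=m_l$. It suffices to show that this pattern has at most $\gamma_l(m+1)^\nu$ extensions to layer $l$.

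On $Q$, the preactivations of layer $l$ are $m\nu$ affine functions of $y$. By the arrangement bound, there are at most $(em)^\nu\le e^n(m+1)^\nu$ extensions.

For the second estimate, group the indices $j$ into blocks according to their patterns in the first $l-1$ layers. By freezing, the number $r$ of blocks is at most $R_{l-1}$. For a block $J$, put $S_J=\sum_{j\in J}p_jy_j$. The linear map $y\mapsto S=(S_J)_J\in\mathbb R^r$ is onto.

On $Q$, the preactivation in channel $i$ of any layer up to $l$, at an index $j\in J$, has the form
$$\alpha_{Ji}\,y_j+\beta_{Ji}(S),$$
with $\alpha_{Ji}$ constant and $\beta_{Ji}$ affine. This follows by induction on the layers. In layers before $l$, ReLU multiplies such an expression by a factor $0$ or $1$ depending only on $J$ and $i$. The weighted mean of the results is then affine in $S$.

Now take these expressions for layer $l$. For each block $J$, list the following functions of $S$:

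* $\beta_{Ji}$, whenever $\alpha_{Ji}=0$;
* $\beta_{Ji}/\alpha_{Ji}-\beta_{Ji'}/\alpha_{Ji'}$, whenever $i<i'$ and $\alpha_{Ji}\alpha_{Ji'}\ne0$.

Discard those that vanish identically. At most $rm^2$ affine functions on $\mathbb R^r$ remain, so they have at most $(em^2)^r$ strict sign vectors. Every extension occurs on an open subset of $Q$, and hence at a point where none of these functions vanishes.

A sign vector fixes the states of the units with $\alpha_{Ji}=0$. It also fixes, within each block, the weak order of the thresholds $-\beta_{Ji}(S)/\alpha_{Ji}$. The pattern of index $j$ in layer $l$ is then determined by how many of these thresholds lie below $y_j$. This leaves at most $m+1$ possibilities for each $j$, so there are at most $(em^2)^{R_{l-1}}(m+1)^\nu$ extensions.

Taking the smaller of the two estimates and multiplying over $l$ proves the proposition. ∎

## D Proof of Proposition 3

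**Step 1: the element network.** Choose an element network $\varphi$ whose set of patterns $\mathcal P$ has the maximal size $R$. We may assume that every layer has a unit that is active in some pattern. If a layer has none, negate the incoming weights and bias of one of its units and set its outgoing weights to zero. This changes only the state of that unit in each pattern.

By persistence and maximality, any element network with $R$ patterns has a neighborhood on which the set of patterns is constant. After a perturbation, we may therefore assume that the activation regions $C_\sigma$, $\sigma\in\mathcal P$, have dense union. In particular, one of them is unbounded. Each has a facet, since $R\ge2$.

Consider the finitely many distinct half-spaces $\{\langle a,x\rangle>\beta\}$, with $\|a\|=1$, that define facets of these regions. We call $\beta$ the *offset*. Three successive changes of the input variable, none of which alters $\mathcal P$, give the following properties.

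* **(a)** No two of the normals are orthogonal. A generic invertible linear map $T$ achieves this, because each $\langle T^\top a,T^\top a'\rangle$ is a nonzero polynomial in $T$.
* **(b)** Distinct half-spaces have distinct offsets. A generic translation $v$ achieves this, because the new offsets $\beta-\langle a,v\rangle$ are distinct affine functions of $v$.
* **(c)** For every $\Sigma\in\mathcal P^n$, every facet of $Q_\Sigma=\prod_jC_{\sigma_j}$ meets $K^\circ$. Shrinking the regions toward the origin achieves this and preserves (a) and (b).

Call $\Sigma\in\mathcal P^n$ *full* if every member of $\mathcal P$ appears in it. There are $\binom{n-1}{R-1}$ orbits of full patterns.

**Step 2: different orbits are not congruent.** Put $D_\Sigma=Q_\Sigma\cap K^\circ$. Suppose that $\Sigma,\Sigma'$ are full and that an isometry $\phi$ maps $D_\Sigma$ onto $D_{\Sigma'}$.

The set $Q_\Sigma$ is open, connected and unbounded, and it meets $K^\circ$. Hence $\partial D_\Sigma$ contains a nonempty relatively open piece of the sphere $\partial K$. The image of this piece is covered by $\partial K$ and finitely many hyperplanes. Since $nd\ge2$, a hyperplane or a different sphere meets the sphere $\phi(\partial K)$ in a nowhere dense subset of it. It follows that $\phi(\partial K)=\partial K$, so $\phi$ is linear and orthogonal.

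By (c), $\phi$ maps the facet half-spaces of $Q_\Sigma$ bijectively to those of $Q_{\Sigma'}$. It preserves offsets and orthogonality of normals. The facet half-spaces of $Q_\Sigma$ are the sets $\{X:x_j\in H\}$, where $H$ is a facet half-space of $C_{\sigma_j}$. By (a), two of them belong to the same $j$ exactly when their normals are not orthogonal. Thus $\phi$ induces a permutation $j\mapsto j'$. By (b), $C_{\sigma_j}$ and $C_{\sigma'_{j'}}$ have the same facet half-spaces. Hence $\sigma_j=\sigma'_{j'}$, and $\Sigma,\Sigma'$ lie in one orbit.

**Step 3: adding pooling.** Start from a real-valued deep set model with the hidden layers of $\varphi$ and all $V_l=0$. Perturb all parameters, including $U$ and the $V_l$, to algebraically independent values. For a sufficiently small perturbation, the resulting network $F$ has two properties.

First, every pattern occurring on $K$ belongs to $\mathcal P^n$. Indeed, the means are uniformly bounded on $K$, so freezing them at any point of $K$ gives an element network close to $\varphi$.

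Second, the sets $A_\Sigma\cap K^\circ$ with $\Sigma$ full are nonempty, and sets from different orbits are not congruent. To see this, note that $A_\Sigma$ is defined by strict affine inequalities whose coefficients depend continuously on the parameters. Before the perturbation these inequalities have a common solution in $K^\circ$. The closure of $A_\Sigma\cap K^\circ$ therefore converges to $\overline{D_\Sigma}$ in the Hausdorff metric as the perturbation tends to zero. If congruences existed along such a sequence, a subsequence would converge to a congruence excluded by Step 2.

**Step 4: these sets are linear regions.** By density, Lemma 2(1) and Step 3, it remains to show that $G_\Sigma\ne G_{\Sigma'}$ for full $\Sigma$ and any other $\Sigma'\in\mathcal P^n$. By algebraic independence, it suffices to prove this for the polynomials.

Let $\Delta_j^{(p)}$ be the diagonal $0/1$ matrix of the states of layer $p$ in $\sigma_j$, and let $\bar\Delta^{(p)}$ be its mean over $j$. Since $\Sigma$ is full, Step 1 gives $\bar\Delta^{(p)}\ne0$ for all $p$. For $0\le l\le L$, substitute $V_1=\dots=V_l=0$ and $W_{l+1}=\dots=W_L=0$. The block of $G_\Sigma$ belonging to $x_j$ becomes
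$$U\,\bar\Delta^{(L)}V_L\cdots\bar\Delta^{(l+1)}V_{l+1}\;\Delta_j^{(l)}W_l\cdots\Delta_j^{(1)}W_1.\tag{D.1}$$
Its entries are polynomials with nonnegative coefficients, so no cancellation occurs. Taking $l=0$ shows that $G_\Sigma\ne0$.

If some layer is inactive for all elements in $\Sigma'$, then $G_{\Sigma'}=0$ and we are done. Otherwise choose $j$ with $\sigma_j\ne\sigma_j'$, and let $l$ be the first layer in which they differ. Every earlier layer has an active unit in their common part. If not, $\varphi$ would have the same constant preactivations in layer $l$ on $C_{\sigma_j}$ and $C_{\sigma'_j}$.

Consequently, for both $\Sigma$ and $\Sigma'$, the expression (D.1) involves a variable from row $i$ of $W_l$ exactly when unit $i$ of layer $l$ is active for element $j$. The two polynomials are therefore different.

The full patterns thus give linear regions of $F$, and regions from different orbits are not congruent. Hence $c^\sim(F)\ge\binom{n-1}{R-1}$. ∎
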